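# On the Worst-Case Secrecy Rate of Locally Optimal Precoders for the MIMO Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a multiple-input multiple-output (MIMO) Gaussian wiretap channel with a sum power constraint and positive secrecy capacity, the secrecy rate has exactly one stationary transmit covariance. Transmitters, however, often optimize a precoder with a fixed number $d$ of streams. We determine how much local optimization can lose in that case. Let $r$ be the rank of the optimal covariance, and let $m$ be the number of positive eigenvalues of the receiver's channel Gram matrix minus the eavesdropper's. If $d\ge m$, every second-order stationary precoder achieves the secrecy capacity. If $d<m$, it achieves at least the fraction $1/\min\{r,m-d+1\}$ of the capacity, and this fraction is best possible for every $(d,r,m)$. In particular, for every $d\ge2$ there are channels on which two streams achieve capacity, yet a local maximizer with $d$ streams attains barely half of it. We also show that a gradient method without eigendecompositions meets these guarantees from almost every starting point.

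## I. Introduction

The wiretap channel (WTC) of Wyner [1] is the basic model of physical layer security. For the MIMO Gaussian WTC, the secrecy capacity is the maximum of a difference of two log-determinants over the transmit covariance [2]–[4]. This problem is non-convex in general. Nevertheless, Mukherjee, Kumar, Jorswieck, Ottersten and Tran [5] showed that it has a unique Karush–Kuhn–Tucker (KKT) point when the capacity is positive, so local methods applied to the covariance solve it globally. Related uniqueness results appear in [6].

Many designs work instead with a precoder that carries $d$ streams. With one stream, the optimum is a generalized eigenvector. For general $d$, Shi *et al.* [7], who also include an energy harvesting constraint, gave a local block coordinate method, with global solutions for the single-stream case and a degraded full-stream case. The rank $r$ of the optimal covariance is at most the number $m$ of positive eigenvalues of the difference of the channel Gram matrices [8], [9]. Thus $m$ streams can *represent* the optimum. We ask how many streams a local method needs in order to *find* it, and how much it can lose with fewer.

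A precoder is a Burer–Monteiro factor of the covariance [10], but the general theory of such factorizations does not answer this question. It shows that rank-deficient second-order stationary factors give KKT covariances [10], [11], which leaves out precoders that use all their streams. Zhang's bound [12] on the number of columns requires a strongly convex cost and grows with its condition number. The approximation guarantees in [13] and the counterexamples in [14] concern linear costs.

Under a sum power constraint and for $m\ge1$, our contributions are the following.

- We prove that every second-order KKT precoder is at least as good as the best single beam, and achieves at least $1/\kappa$ of the secrecy capacity, where $\kappa=\min\{r,1+[m-d]_+\}$. No assumption is made on degradedness, power or conditioning.
- We show that $\kappa$ cannot be improved for any $(d,r,m)$. Consequently, these parameters exclude non-global local maxima exactly when $d=1$, $r=1$ or $d\ge m$.
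- We show that projected gradient ascent on the precoder, with an explicit step size, meets the guarantee from almost every starting point.

*Notation:* $X^\dagger$, $|X|$ and $\|X\|$ are the conjugate transpose, determinant and Frobenius norm of $X$, and $\sigma_{\max}(X)$ is its largest eigenvalue. The semidefinite order is $\succeq$, the block diagonal sum is $\oplus$, and $[x]_+=\max\{x,0\}$. We write $(x;t)$ for a stacked column vector.

## II. System Model and Precoding Problem

Alice has $N_t$ antennas and sends a signal $q$ with covariance $Q$. Bob receives $Hq+z_b$ on $N_r$ antennas and Eve receives $Gq+z_e$ on $N_e$ antennas. The complex channels are known, and both noises are $\mathcal{CN}(0,I)$. With $A=H^\dagger H$, $B=G^\dagger G$ and power $P_T>0$, the secrecy capacity is

$$
C_s=\max\{C_s(Q)\mid Q\succeq0,\ \operatorname{tr}Q\le P_T\},\qquad C_s(Q)=\ln|I+AQ|-\ln|I+BQ|.\tag{1}
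$$

Let $m$ be the number of positive eigenvalues of $A-B$. We assume $m\ge1$ throughout, since otherwise $C_s=0$. The precoding problem with $d$ streams is

$$
R_d=\max\{R(V)\mid V\in\mathbb C^{N_t\times d},\ \|V\|^2\le P_T\},\qquad R(V)=C_s(VV^\dagger).\tag{2}
$$

The gradient of $C_s(Q)$ is $M(Q)=\Phi(Q)-\Psi(Q)$, where

$$
\Phi(Q)=H^\dagger(I+HQH^\dagger)^{-1}H,\qquad \Psi(Q)=G^\dagger(I+GQG^\dagger)^{-1}G.
$$

We omit the argument when it is $Q=VV^\dagger$. Note that

$$
V^\dagger\Phi V=I-(I+V^\dagger AV)^{-1}\prec I,\qquad V^\dagger\Psi V\prec I.\tag{3}
$$

A feasible $V$ is a KKT point of (2) if

$$
MV=\lambda V,\qquad\lambda\ge0,\qquad\lambda(\|V\|^2-P_T)=0.\tag{4}
$$

The coefficient of $t^2$ in $R(V+tY)-\lambda\|V+tY\|^2$ is

$$
\mathcal H(Y)=\operatorname{tr}\bigl(Y^\dagger(M-\lambda I)Y\bigr)-\tfrac12\operatorname{tr}\bigl(ME(\Phi+\Psi)E\bigr),\qquad E=VY^\dagger+YV^\dagger.\tag{5}
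$$

A KKT point is *second-order* if $\mathcal H(Y)\le0$ whenever $\operatorname{tr}E=0$. Every local maximizer has this property.

A KKT point is a *nondegenerate local maximizer* if $\operatorname{rank}V=d$, $\lambda>0$, and $\mathcal H(Y)<0$ whenever $\operatorname{tr}E=0$ and $E\ne0$. For such a $V$, $E=0$ holds exactly when $Y=V\Omega$ with $\Omega^\dagger=-\Omega$. Hence $V$ is a strict local maximizer up to unitary mixing of its columns.

We use two lemmas, proved in Appendix A. In both, $Q,X\succeq0$, $D=X-Q$, and $\Phi,\Psi,M$ are evaluated at $Q$.

**Lemma 1.** *The matrix $M$ has the same inertia as $A-B$. Moreover, $\Phi(X)=(I+\Phi D)^{-1}\Phi$, likewise for $\Psi$, and*

$$
C_s(X)-C_s(Q)=\ln|I+\Phi D|-\ln|I+\Psi D|,\tag{6}
$$

$$
M(X)=(I+\Phi D)^{-1}M\,(I+D\Psi)^{-1}.\tag{7}
$$

**Lemma 2.** *Let $\Pi\succeq0$ and $\lambda\ge0$, and suppose that $Z=\lambda\Pi-M$ satisfies $Z\succeq0$ and $ZQ=0$. If $\operatorname{tr}(\Pi X)\le\operatorname{tr}(\Pi Q)$, then $C_s(X)\le C_s(Q)$. Equality implies $ZX=0$, and it implies $X=Q$ if $\lambda\Pi\succ0$.*

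For $\Pi=I$, Lemma 2 is the theorem of [5]. We will also need a singular $\Pi$. Let $Q^\star$ be the unique solution of (1), $r$ its rank, $\lambda^\star$ its multiplier, and $Z^\star=\lambda^\star I-M(Q^\star)\succeq0$. Lemma 1 gives $\lambda^\star>0$ and $r\le m$.

## III. Optimality of Second-Order KKT Points of (2)

**Theorem 1.** *Assume $m\ge1$, and let $\kappa=\min\{r,1+[m-d]_+\}$. Every second-order KKT point $V$ of (2) satisfies*

$$
R(V)\ge R_1,\qquad R(V)\ge C_s-[m-d]_+R_1.\tag{8}
$$

*Consequently,*

$$
R(V)\ge\frac{C_s}{\kappa},\qquad R(V)\ge\frac{R_d}{\min\{d,\kappa\}}.\tag{9}
$$

*In particular, $VV^\dagger=Q^\star$ if $d\ge m$ or $r=1$.*

*Proof.* We will sometimes restrict the channel to a subspace containing the range of $V$. This means replacing $H,G$ by $HU,GU$, where $U$ is an orthonormal basis of the subspace. It replaces $\Phi,\Psi,M$ by their compressions and preserves the first- and second-order conditions.

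*Step 1: rank-deficient precoders.* Here we use the argument of [10], [11]. If $Vc=0$ with $c\ne0$, then $Y=yc^\dagger$ has $E=0$ for every $y$, so (5) gives $M\preceq\lambda I$. Then $\lambda>0$ by Lemma 1, and $R(V)=C_s$ by Lemma 2. From now on, let $\operatorname{rank}V=d$.

*Step 2: rotating one stream.* Let $v=Vc$ and $y$ be orthonormal, and take $Y=yc^\dagger$. Then $E=vy^\dagger+yv^\dagger$ is traceless. Since $Mv=\lambda v$, we have $EME=(y^\dagger My)vv^\dagger+\lambda yy^\dagger$. Substituting into (5) turns $\mathcal H(Y)\le0$ into

$$
y^\dagger(M-\lambda I)y\;\bigl(\|c\|^2-v^\dagger\Phi v\bigr)\le\lambda\bigl(v^\dagger\Phi v+y^\dagger\Psi y\bigr).\tag{10}
$$

The second factor on the left is positive by (3). If $\lambda\le0$, a unit eigenvector $y$ of $M$ with positive eigenvalue is orthogonal to $v$ and violates (10). Hence $\lambda>0$ and $\|V\|^2=P_T$. Neither this step nor Step 1 used the sign condition in (4) to obtain $\lambda>0$.

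*Step 3: comparison with the best beam.* Let $w$ attain $R_1$. Steps 1 and 2, applied with one stream, give $\|w\|^2=P_T$. Suppose that $R(w)>R(V)$, and restrict the channel to the span of $w$ and the columns of $V$.

By Lemma 2, we cannot have $M\preceq\lambda I$ on this space. So the space has dimension $d+1$, and

$$
M=\lambda I+z\,ee^\dagger,\qquad z>0,
$$

where $e$ is a unit vector orthogonal to the range of $V$.

Put $D=ww^\dagger-VV^\dagger$. Since $[w,V]$ is invertible, $D$ has one positive and $d$ negative eigenvalues, and $V^\dagger D^{-1}V=-I$. Also $\operatorname{tr}D=0$. In an orthonormal eigenbasis of $D$, write

$$
D=\begin{bmatrix}\delta&0\\0&-\Delta\end{bmatrix},\qquad
\Psi=\begin{bmatrix}\psi&p^\dagger\\p&\Psi_2\end{bmatrix},\qquad
\Delta\succ0,\quad\operatorname{tr}\Delta=\delta .
$$

We will derive the contradiction $\operatorname{tr}\Delta<\delta$.

For $j=0,1$, let $N_j=D^{-1}+\Psi+j\lambda I$. Its first diagonal entry is $n_j=\delta^{-1}+\psi+j\lambda>0$. The Schur complement of this entry is $-S_j$, where

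$$
S_j=\Delta^{-1}-\Psi_2-j\lambda I+pp^\dagger/n_j .
$$

For $v=Vc\ne0$,

$$
-v^\dagger N_1v=\|c\|^2-v^\dagger\Phi v>0.\tag{11}
$$

Thus $N_1$, and hence $N_0$, is negative definite on $e^\perp$. Each therefore has exactly $d$ negative eigenvalues, so $S_j\succ0$. The formula for $S_j$ also gives

$$
S_0-S_1\succeq\lambda I.\tag{12}
$$

Let $\rho_1,\dots,\rho_d>1$ be the eigenvalues of $S_1^{-1}S_0$, and let $\rho=\prod_i\rho_i$. Put $\nu=e^\dagger N_1^{-1}e$. By (6),

$$
1<\exp\bigl(R(w)-R(V)\bigr)=\frac{|N_1+zee^\dagger|}{|N_0|}=\frac{(1+z\nu)\,n_1}{\rho\,n_0}.\tag{13}
$$

We next bound $z\nu$. The number $1/\nu$ is the Schur complement of the negative definite block of $N_1$ on $e^\perp$. Since $N_1$ has a positive eigenvalue, $\nu>0$. Subtracting $ee^\dagger/\nu$ makes this Schur complement zero, so $N_1-ee^\dagger/\nu\preceq0$.

For a unit vector $h\in\mathbb C^d$, consider the plane spanned by $(1;0)$ and $(0;h)$. It has an orthonormal basis $v,y$ with $v\perp e$. The compression of $N_1$ to this plane has determinant $-n_1h^\dagger S_1h$. The compression of $N_1-ee^\dagger/\nu$ has nonnegative determinant, which means that

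$$
\nu\,n_1h^\dagger S_1h\le|e^\dagger y|^2\,(-v^\dagger N_1v).
$$

Multiply by $z$ and apply (10) and (11). Since $v^\dagger\Phi v+y^\dagger\Psi y=\lambda+\psi+h^\dagger\Psi_2h$ and $h$ is arbitrary,

$$
z\nu\,n_1S_1\preceq\lambda\bigl((\lambda+\psi)I+\Psi_2\bigr)=n_0S_0-n_1S_1+\lambda(\Delta^{-1}-\delta^{-1}I).\tag{14}
$$

Let $\Gamma=\rho S_1-S_0$, which is positive semidefinite because $\rho\ge\rho_i$ for all $i$. Combining (13) and (14) gives $n_0\Gamma\prec\lambda(\Delta^{-1}-\delta^{-1}I)$. As $n_0\ge\delta^{-1}$, this implies

$$
\Delta/\delta\prec\lambda(\lambda I+\Gamma)^{-1}=I-\Gamma(\lambda I+\Gamma)^{-1}.
$$

By (12), $\lambda I+\Gamma\preceq(\rho-1)S_1$. Taking traces,

$$
1<d-\frac{\operatorname{tr}(\Gamma S_1^{-1})}{\rho-1}=\frac{\sum_i(\rho_i-1)}{\prod_i\rho_i-1}\le1 .
$$

This contradiction proves $R(V)\ge R_1$.

*Step 4: comparison with the capacity.* Let $W$ have any number of columns and satisfy $\|W\|^2\le P_T$. For every unit vector $c$, the beam $Wc$ is feasible. Hence

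$$
I+W^\dagger AW\preceq\exp(R_1)\,(I+W^\dagger BW).
$$

Let $W_0$ be $W$ without its last column. The ratio $|I+W^\dagger AW|/|I+W_0^\dagger AW_0|$ is the minimum of $c^\dagger(I+W^\dagger AW)c$ over vectors $c$ with last entry one, and likewise for $B$. Therefore

$$
R(W)\le R(W_0)+R_1.\tag{15}
$$

In particular, $R_d\le dR_1$ and $C_s\le rR_1$.

The matrix $M$ has $m$ positive eigenvalues, and at least $d$ of them equal $\lambda$. So $d\le m$, and the span $\mathcal U$ of the eigenvectors with eigenvalue at most $\lambda$ has codimension at most $m-d$. By Lemma 2, $VV^\dagger$ achieves the capacity of the channel restricted to $\mathcal U$.

Write $Q^\star=WW^\dagger$. After a unitary mixing of the columns of $W$, all but at most $m-d$ of them lie in $\mathcal U$. Deleting the others and using (15) gives $C_s\le R(V)+(m-d)R_1$. This proves (8). Together with $R_d\le dR_1$ and $R_d\le C_s\le rR_1$, it proves (9). ∎

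Step 4 uses only (4) and $\lambda>0$. Hence any KKT point with $d=m$, full column rank and a positive multiplier achieves $C_s$. This certifies the output of a first-order method without a Hessian test.

## IV. Tightness of Theorem 1

One might expect streams beyond the optimal rank $r$ to help. In the worst case they do not help at all until $d$ exceeds $m-r+1$.

**Theorem 2.** *Let $d\ge1$ and $1\le r\le m$ be integers with $\kappa\ge2$, and let $\tau,\varepsilon>0$. There are a channel with $N_t=N_r=N_e=m+1$ and a power $P_T$, having these values of $r$ and $m$, for which (2) has a nondegenerate local maximizer $V$ with*

$$
R(V)<\tau+\varepsilon,\qquad C_s>\kappa\tau-\varepsilon,\qquad R_d>\min\{d,\kappa\}\,\tau-\varepsilon .
$$

*Thus both constants in (9) are best possible.*

*Proof.* As in [14], we prescribe the local maximizer and design the problem around it. We start with one stream and repeatedly add streams that carry almost no rate.

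A *trap of type $(d,r,m)$* consists of a channel, a power and a nondegenerate local maximizer with these parameters, such that $\operatorname{rank}Z^\star=N_t-r$. It is *extendable* if $Q^\star-VV^\dagger$ is invertible and $A-B$ has a negative eigenvalue. We specify channels through $A$ and $B$, with $H=A^{1/2}$ and $G=B^{1/2}$. Both matrices remain positive definite until Step 5.

We use the following consequence of the lower semicontinuity of rank.

> (S) Suppose that $X_\epsilon\to X$, $Z_\epsilon\to Z$ and $Z_\epsilon X_\epsilon=0$. If the ranks of $X$ and $Z$ add up to the dimension, then $X_\epsilon$ and $Z_\epsilon$ have those same ranks for small $\epsilon$.

*Step 1: an extendable trap of type $(1,\kappa,\kappa)$.* Let $P_T=\kappa$, $b>0$ and $a=b\exp(\tau)$. With $e_1$ the first unit vector of $\mathbb C^\kappa$, set

$$
A=\begin{bmatrix}aI_\kappa&\theta(1+a)e_1\\\theta(1+a)e_1^\dagger&1\end{bmatrix},\qquad
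B=\begin{bmatrix}bI_\kappa&\theta(1+b)e_1\\\theta(1+b)e_1^\dagger&2\end{bmatrix}.
$$

For small $\theta>0$, both matrices are positive definite, and $A-B$ has $\kappa$ positive eigenvalues and one negative eigenvalue.

Let $W$ consist of the first $\kappa$ columns of the identity. From $\Phi(WW^\dagger)W=AW(I+W^\dagger AW)^{-1}$ we get

$$
M(WW^\dagger)W=\Bigl(\frac a{1+a}-\frac b{1+b}\Bigr)W.
$$

The remaining eigenvalue of $M(WW^\dagger)$ is negative by Lemma 1. Hence $Q^\star=I_\kappa\oplus0$, $\operatorname{rank}Z^\star=1$ and $C_s=\kappa\ln\frac{1+a}{1+b}$.

On the sphere $\|v\|^2=\kappa$, $\exp R(v)$ is the Rayleigh quotient of the pencil $(I+\kappa A,I+\kappa B)$. On the range of $Q^\star$ it equals $\gamma=\frac{1+\kappa a}{1+\kappa b}$. The matrix $I+\kappa A-\gamma(I+\kappa B)$ has a zero leading $\kappa\times\kappa$ block. Its off-diagonal block is nonzero, because $\kappa\ge2$ implies $\gamma\ne\frac{1+a}{1+b}$. So it has exactly one positive eigenvalue.

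The largest eigenvalue of the pencil is therefore simple and exceeds $\gamma$. Its eigenvector $v$ is a nondegenerate maximizer and lies outside the range of $Q^\star$, so $Q^\star-vv^\dagger$ is invertible. Taking $b$ large and then $\theta$ small makes $R(v)$ and $C_s$ arbitrarily close to $\tau$ and $\kappa\tau$.

*Step 2: adding one antenna and one stream.* Take a trap, with $\Phi,\Psi,M,\lambda$ evaluated at $Q=VV^\dagger$. Fix $\eta\in(0,1)$ such that $\eta M\prec\lambda I$ and $\eta^2\lambda^\star<\lambda$. For a small vector $p\in\mathbb C^{N_t}$, and then a small $\epsilon\ge0$, put $g=(p;-1)$ and

$$
V'=V\oplus1,\qquad
\Psi'=(\Psi\oplus1)-\eta gg^\dagger,\qquad
\Phi'_\epsilon=\Psi'+(M\oplus\lambda\epsilon).
$$

At $p=0$ and $\epsilon=0$, the last two matrices are positive definite and satisfy the strict inequalities in (3) with $V'$. The same holds for nearby $p$ and $\epsilon$. Hence, with $Q'=Q\oplus1$,

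$$
A'=\bigl((\Phi'_\epsilon)^{-1}-Q'\bigr)^{-1}\succ0,\qquad B'=\bigl((\Psi')^{-1}-Q'\bigr)^{-1}\succ0 .
$$

These define a channel whose matrices $\Phi,\Psi$ at $Q'$ are $\Phi'_\epsilon,\Psi'$. We impose the constraint

$$
\operatorname{tr}(\Pi_\epsilon X)\le P_T+\epsilon,\qquad\Pi_\epsilon=I\oplus\epsilon.\tag{16}
$$

For $\epsilon>0$, rescaling the last antenna turns (16) into a sum power constraint and preserves rates, ranks and inertias. We can therefore work with (16), replacing $\lambda I$ by $\lambda\Pi_\epsilon$ and $\operatorname{tr}E$ by $\operatorname{tr}(\Pi_\epsilon E)$.

The gradient at $Q'$ is $M\oplus\lambda\epsilon$. So $V'$ is a KKT point with multiplier $\lambda$, the parameter $m$ increases by one, and the number of negative eigenvalues is unchanged.

We now check nondegeneracy. Adding $V'\Omega$ with $\Omega^\dagger=-\Omega$ to a direction changes neither $E$ nor (5). It thus suffices to consider

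$$
Y'=\begin{bmatrix}Y&y\\0&t\end{bmatrix},\qquad E'=\begin{bmatrix}E&y\\y^\dagger&2t\end{bmatrix},
$$

where $t$ is real and $Y$ lies in a fixed complement of $\{V\Omega:\Omega^\dagger=-\Omega\}$. Let $\mathcal H'_\epsilon$ be the form (5) of the new problem. Substitution gives

$$
\mathcal H'_\epsilon(Y')=\mathcal H'_0(Y')-\tfrac{\lambda\epsilon}{2}\,(y;2t)^\dagger(\Phi'_\epsilon+\Phi'_0)(y;2t).
$$

The form $\mathcal H'_0$ does not depend on $t$. For $p=0$ it equals $\mathcal H(Y)+y^\dagger(\eta M-\lambda I)y$, which is negative definite in $(Y,y)$ on the hyperplane $\operatorname{tr}E=0$. This persists for small $p$. Hence there are $c_1,c_2,c_3>0$, independent of $\epsilon$, such that

$$
\mathcal H'_\epsilon(Y')\le-c_1(\|Y\|^2+\|y\|^2)+c_2(\operatorname{tr}E)^2-c_3\epsilon t^2 .
$$

Tangent directions satisfy $\operatorname{tr}E=-2\epsilon t$. So $V'$ is a nondegenerate local maximizer for small $\epsilon>0$.

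Finally, let $\epsilon=0$. By Lemma 1, the new matrices $\Phi,\Psi$ at $Q\oplus0$ are

$$
\begin{bmatrix}\Phi&p\\p^\dagger&\eta^{-1}-1\end{bmatrix},\qquad
\begin{bmatrix}\Psi&p\\p^\dagger&\eta^{-1}-1\end{bmatrix}.\tag{17}
$$

By (6), the new rate at $X\oplus0$ differs from $C_s(X)$ by a constant, and $X=0$ shows that the constant is zero. Also by (6), the new rates at $Q'$ and $Q\oplus0$ agree. Thus the rate of $V'$ tends to $R(V)$ as $\epsilon\to0$.

The choice of $p$ decides whether the optimal covariance also gains a stream.

*Step 3: from type $(d,r,m)$ to $(d+1,r,m+1)$.* Suppose that the trap is extendable, and let $D=Q^\star-Q$. By Lemma 1 there is a short vector $x\ne0$ with $M(Q^\star)x=-\mu x$ and $\mu>0$. Choose $p=D^{-1}x$.

First let $\epsilon=0$. The new gradient $M'$ at $Q^\star\oplus0$ has leading block $M(Q^\star)$. By (7) and (17), it annihilates $(Dp;1)=(x;1)$. These two facts determine $M'$, and

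$$
Z'=\lambda^\star\Pi_0-M'=\begin{bmatrix}Z^\star&-\mu x\\-\mu x^\dagger&\mu\|x\|^2\end{bmatrix}.
$$

Since $Z^\star x=(\lambda^\star+\mu)x$, the generalized Schur complement of $Z^\star$ is $\mu\lambda^\star\|x\|^2/(\lambda^\star+\mu)>0$. So $Z'\succeq0$, and its kernel is the range of $Q^\star\oplus0$. By Lemma 2, $Q^\star\oplus0$ is optimal under (16), and every optimum has the form $X\oplus0$. Uniqueness of $Q^\star$ then shows that $Q^\star\oplus0$ is the only optimum.

For $\epsilon>0$, let $X_\epsilon$ maximize the new rate under (16) and the auxiliary constraint that its last diagonal entry is at most one. These feasible sets are uniformly bounded and contain $Q^\star\oplus0$. Every limit point of $X_\epsilon$ is therefore optimal for $\epsilon=0$, so $X_\epsilon\to Q^\star\oplus0$.

For small $\epsilon$ the auxiliary constraint is inactive. Then $X_\epsilon$ is a KKT point under (16) alone, and it is the optimum by Lemma 2. Its multiplier is the inner product of the gradient with $X_\epsilon$, divided by $\operatorname{tr}(\Pi_\epsilon X_\epsilon)$, and so tends to $\lambda^\star$. Its dual matrix thus tends to $Z'$.

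By (S), we obtain a trap of type $(d+1,r,m+1)$, whose capacity tends to the old one. It is extendable because $X_\epsilon-Q'\to D\oplus(-1)$.

*Step 4: from type $(d,r,m)$ to $(d+1,r+1,m+1)$.* Choose $p=0$. Then $A'=A\oplus a'$ and $B'=B\oplus b'$, with

$$
a'=(\eta-\lambda\epsilon)^{-1}-1,\qquad b'=\eta^{-1}-1.
$$

The optimum is unique, hence invariant under conjugation by $I\oplus(-1)$. So it has the form $X_\epsilon\oplus x_\epsilon$.

The last antenna contributes a rate of at most $\ln(a'/b')$, which tends to zero. Hence $X_\epsilon\to Q^\star$, the capacity tends to the old one, and the multiplier $\lambda_\epsilon$ tends to $\lambda^\star$. If $x_\epsilon=0$, the KKT conditions would require

$$
\lambda_\epsilon\epsilon\ge a'-b'\ge\lambda\epsilon/\eta^2.
$$

For small $\epsilon$ this contradicts the choice of $\eta$. So $x_\epsilon>0$, and (S), applied to the leading block, gives a trap of the stated type.

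*Step 5: assembling the channel.* Now let $(d,r,m)$ be the parameters in the theorem. Start from Step 1. Apply Step 3 exactly $d-1-(r-\kappa)$ times; this number is nonnegative because $r\le m$. Then apply Step 4 exactly $r-\kappa$ times. The result is a trap of type $(d,r,d+\kappa-1)$ with $d+\kappa$ antennas.

Append $m-d-\kappa+1\ge0$ further antennas by passing to $A\oplus\epsilon I$ and $B\oplus0$, where $0<\epsilon<\min\{\lambda,\lambda^\star\}$. Pad $V$ and $Q^\star$ with zeros. The padded $Q^\star$ is optimal by Lemma 2. The new rows $Y_2$ of a direction add

$$
-(\lambda-\epsilon)\|Y_2\|^2-\epsilon\operatorname{tr}(Y_2V^\dagger\Phi VY_2^\dagger)
$$

to (5), so the padded $V$ remains nondegenerate.

Each of these finitely many steps changes $R(V)$ and $C_s$ by an arbitrarily small amount, which gives the first two inequalities. For the third, let $j=\min\{d,\kappa\}$. Just before Step 4 is applied, the optimum has rank $\kappa$, so (15) and (8) give $R_j\ge C_s-(\kappa-j)R(V)$. The right side is arbitrarily close to $j\tau$. The later steps form direct sums and do not reduce the power, so they cannot decrease $R_j$. Since $R_d\ge R_j$, the proof is complete. ∎

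Since $\min\{d,\kappa\}=1$ exactly when $d=1$, $r=1$ or $d\ge m$, the two theorems give a complete classification.

**Corollary 1.** *Fix $d\ge1$ and $1\le r\le m$. Every local maximizer of (2) is a global maximizer of (2), for all channels and powers with these parameters, if and only if $d=1$, $r=1$ or $d\ge m$.*

For example, take $r=2$ and $m=d+1$ with any $d\ge2$. Two streams achieve capacity, but a local maximizer with $d$ streams can have a rate arbitrarily close to $C_s/2$. With one more stream, every local maximizer achieves $C_s$.

## V. A Low-Complexity Method

### A. Algorithm Description

Let $L=\sigma_{\max}(A)+\sigma_{\max}(B)$. Starting from $V_0$ on the sphere $\|V\|^2=P_T$, iterate

$$
V_{k+1}=\sqrt{P_T}\,\frac{T(V_k)}{\|T(V_k)\|},\qquad
T(V)=V+\frac{AV(I+V^\dagger AV)^{-1}-BV(I+V^\dagger BV)^{-1}}{2L}.\tag{18}
$$

Here $T(V)=V+\nabla R(V)/(4L)$, where $\nabla R=2MV$ is the gradient for the real inner product. So (18) is ordinary projected gradient ascent on the sphere. For $d\le\min\{N_t,N_r\}$, an iteration takes $O(dN_t(N_r+N_e))$ operations. The projection is a rescaling, whereas the covariance method of [5] needs an $N_t\times N_t$ eigendecomposition in each iteration.

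### B. Convergence Analysis

**Corollary 2.** *Assume $m\ge1$. For almost every $V_0$ on the sphere, (18) converges to a precoder satisfying (8) and (9). If $d\ge m$, and in particular if $d=\min\{N_t,N_r\}$, this precoder achieves $C_s$.*

*Proof.* We use two published results.

1. A bounded projected gradient sequence on a closed set, with a constant step below the inverse Lipschitz constant of the gradient, converges to a stationary point if the problem has the Kurdyka–Łojasiewicz property [15, Thm. 5.3]. A real-analytic function on a sphere has this property.
2. For a $C^1$ self-map of a manifold with everywhere invertible differential, the initial points whose orbits converge to a fixed point at which the differential has an eigenvalue of modulus greater than one form a null set [16, Thm. 2].

By Appendix B, $\nabla R$ is $2L$-Lipschitz. The first result shows that (18) converges to some $V$ with $MV=\lambda V$, where $\lambda$ is real and $|\lambda|\le L$.

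The Lipschitz bound also gives $\|T(V)-V\|\le\|V\|/2$ and $\|\mathrm dT[Y]-Y\|\le\|Y\|/2$ at every point. So $T(V)$ is within $30^\circ$ of $V$, and $\mathrm dT[Y]$ is nonzero and within $30^\circ$ of $Y$ when $Y\ne0$. For a tangent $Y$, these two vectors cannot be parallel. Hence the differential of (18) is invertible everywhere.

At a fixed point, this differential is self-adjoint on the tangent space, with quadratic form $\|Y\|^2+\mathcal H(Y)/(2L+\lambda)$. It has an eigenvalue greater than one whenever the second-order condition fails. By the second result, that condition holds at the limit for almost every $V_0$. Steps 1 and 2 in the proof of Theorem 1 then give $\lambda>0$, so Theorem 1 applies. ∎

## VI. Numerical Example

The following non-global local maximum can be checked by hand. Let $d=2$, $P_T=1.01$, and

$$
A=\operatorname{diag}(19,\,49900,\,18),\qquad B=\operatorname{diag}(9,\,39900,\,9),\qquad
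V=\begin{bmatrix}1&0\\0&0.1\\0&0\end{bmatrix}.
$$

Then $\Phi=\operatorname{diag}(0.95,99.8,18)$ and $\Psi=\operatorname{diag}(0.9,99.75,9)$, so (4) holds with $\lambda=0.05$. Formula (5) becomes

$$
\mathcal H(Y)=-0.05|Y_{31}|^2-0.0365|Y_{32}|^2-0.025\sum_{i,j\le2}(\Phi_{jj}+\Psi_{jj})|E_{ij}|^2 .
$$

Thus $V$ is a nondegenerate local maximizer, with $R(V)=\ln2.5\approx0.916$. This exceeds $R_1\approx0.694$, as Theorem 1 requires. However, the two-stream covariance $\operatorname{diag}(\frac12,0,\frac12)$ has rate $\ln(420/121)\approx1.244$. The channel is degraded, so the obstruction comes from the stream limit alone. Since $m=3$, a third stream removes it.

## VII. Conclusion

For the MIMO Gaussian WTC under a sum power constraint, the global optimality of stationary covariances carries over to second-order stationary precoders once the number of streams reaches $m$. Below that threshold, the worst local maximizer retains a fraction of the secrecy capacity whose infimum over channels is exactly $1/\min\{r,m-d+1\}$. These are worst-case statements. Our extremal channels have widely separated gains, and we have not determined how often poor local maxima occur under a given fading model.

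## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Since $\Phi=(I+AQ)^{-1}A$, we have $I+AX=(I+AQ)(I+\Phi D)$, and likewise for $B$. This gives (6) and the formulas for $\Phi(X)$ and $\Psi(X)$. Subtracting $\Psi(X)=\Psi(I+D\Psi)^{-1}$ from $\Phi(X)$ gives (7). By (7), the Hermitian matrices $M(tQ)$, $0\le t\le1$, have constant rank. By continuity they have constant inertia, and $M(0)=A-B$. ∎

*Lemma 2.* For $t\in[0,1]$, let $F=((1-t)\Psi+t\Phi)^{1/2}$. By (3), $S=I-FQF\succ0$, so $I+FDF=S+FXF\succ0$. Define

$$
\Theta_t=D(I+F^2D)^{-1}=D-DF(S+FXF)^{-1}FD\preceq D .
$$

The derivative of $\ln|I+F^2D|$ with respect to $t$ is $\operatorname{tr}(M\Theta_t)$. Hence (6) gives

$$
C_s(X)-C_s(Q)=\int_0^1\bigl[\lambda\operatorname{tr}(\Pi\Theta_t)-\operatorname{tr}(Z\Theta_t)\bigr]\,dt .
$$

The first term is at most $\lambda\operatorname{tr}(\Pi D)\le0$. For $x$ in the range of $Z$, we have $Dx=Xx$, and the matrix inversion lemma yields

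$$
x^\dagger\Theta_tx=x^\dagger X^{1/2}\bigl(I+X^{1/2}FS^{-1}FX^{1/2}\bigr)^{-1}X^{1/2}x\ge0,
$$

with equality only if $Xx=0$. This proves the inequality and shows that equality forces $ZX=0$.

If also $\lambda\Pi\succ0$, equality forces $\Theta_t=D$, hence $FD=0$, for all $t$. Then $MD=0$, so $\lambda\Pi D=(M+Z)D=0$ and $D=0$. ∎

## Appendix B: Lipschitz Constant of $\nabla R$

The coefficient of $t^2$ in Bob's term of $R(V+tY)$ is

$$
\|\Phi^{1/2}Y\|^2-\tfrac12\|\Phi^{1/2}E\Phi^{1/2}\|^2 .
$$

By (3), $\Phi^{1/2}V$ has spectral norm below one, so $\|\Phi^{1/2}E\Phi^{1/2}\|\le2\|\Phi^{1/2}Y\|$. The coefficient therefore has absolute value at most $\|\Phi^{1/2}Y\|^2\le\sigma_{\max}(A)\|Y\|^2$. The same argument bounds Eve's term by $\sigma_{\max}(B)\|Y\|^2$. Hence the Hessian of $R$ has norm at most $2L$ everywhere.
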